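# The Sample Size Threshold of Random Coordinate Descent on the 0/1 Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Random coordinate descent (RCD) trains a perceptron by exactly minimizing the 0/1 loss along one random line after another. It eventually finds a global minimum, but the known guarantee is exponential in the dimension $m$. We determine when RCD is efficient on $N$ Gaussian examples labeled by a perceptron, with or without noise. There is a threshold at $N\approx m^{3/2}$, sharp up to logarithmic factors. Above it, RCD reaches nearly optimal training and test errors in $O(m\log m)$ epochs. Polynomially below it, RCD with strictly improving steps does no better than random guessing for $\exp(m^c)$ epochs, even on separable data. If sideways steps are allowed, it still needs nearly $m^2$ epochs. Exact minimization succeeds as soon as $N\gg m$, so the price of random line search is a factor of $\sqrt m$ in data.**

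## I. Introduction

The most direct way to train a perceptron is to minimize its number of mistakes, the 0/1 loss. This is NP-hard in general [1], but easy along a single line in weight space. Li and Lin [2] built *random coordinate descent* (RCD) on this observation: draw a random direction, move to the best point along it, and repeat.

Their experiments showed that a few thousand epochs often suffice. Their theory gives convergence in the limit, together with a bound on the probability of improvement that is exponentially small in the dimension $m$. They attributed the practical speed to the structure of the weight space. This leaves open when RCD is efficient, and whether it delivers the benefits of exact 0/1 minimization.

In this paper, we answer these questions for Gaussian inputs labeled by a possibly noisy target perceptron. Suppose RCD starts at angle $\theta$ from the target, so that the two disagree on about $N\theta$ training examples. Up to logarithmic factors, exact minimization improves on such a start once $N\theta>m$. We show that the dividing line for RCD is
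$$N\theta\approx m^{3/2}.$$

The exponent has a simple explanation. The best turn along a random line is about $\theta/\sqrt m$ radians. It changes the predictions on $n\approx N\theta/\sqrt m$ examples, with an expected net gain of $n/\sqrt m$. This exceeds the random fluctuation $\sqrt n$ when $n>m$.

That calculation proves neither half of the result. RCD reuses its data, so the fluctuations it meets are not fresh. Bounding them uniformly costs another factor of $\sqrt m$ and leads to the exponent $5/2$. We show instead that each step of RCD smooths away the overfitting caused by earlier steps. In the other direction, a weak signal might accumulate over many epochs, as it does in stochastic gradient descent. We show that RCD must give up training error for each unit of drift toward the target, at a rate that it cannot afford.

Section II reviews earlier work, and Section III states the results. Sections IV and V prove convergence and stagnation, respectively. Section VI concludes.

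## II. Related Work

We consider perceptrons $\operatorname{sign}\langle w,x\rangle$ on $\mathbb R^m$ without a bias term. Given examples $(x_i,y_i)$, let $z_i=y_ix_i/\|x_i\|$. The training error is
$$E(w)=\#\{i\le N:\langle z_i,w\rangle\le0\}.$$
Starting from a *seed* $w_0$, RCD draws independent directions $d_t\sim\mathcal N(0,I_m)$ and sets
$$w_{t+1}=w_t+\alpha_td_t,\qquad \alpha_t\in\operatorname*{argmin}_{\alpha\in\mathbb R}E(w_t+\alpha d_t).\tag{1}$$
This is the variant RCD-plain with Gaussian random vectors, whose speed is analyzed in [2].

Similar searches are used for maximum score estimation [3], oblique decision trees [4], and robust classification [5]. Exact algorithms such as [6] take time exponential in $m$.

Random line search is well understood for convex functions [7]. Kanade, Valiant and Vaughan [8] proved that random mutations learn a perceptron under spherically symmetric inputs, using fresh examples to evaluate each generation. Arnold and Beyer [9] studied how an overvalued current point slows hill climbing when evaluations carry independent noise. In (1), the noise comes from a single fixed sample.

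The closest positive result is due to Zhang, Liang and Charikar [10]. They showed that Langevin dynamics on a smoothed 0/1 training loss learns a noisy perceptron with polynomial time and data. Gradient-type methods also succeed [11], [12], and for our model they need a number of examples nearly linear in $m$ [11]. Our lower bound therefore concerns RCD, not the learning problem. Gaps between local dynamics and the best efficient algorithms are known for tensor PCA [13] and planted cliques [14]. We know of no earlier matching upper and lower bounds on the sample size required by local search on the 0/1 loss.

Two of our tools have clear precedents. Lemma 3 adapts Maurey's Brownian proof of Gaussian concentration [15]. Part of Lemma 5 obtains anti-concentration from a small change of measure, in the spirit of Chatterjee [16].

## III. Random Coordinate Descent on Gaussian Data

### A. Data Model

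The inputs are independent $\mathcal N(0,I_m)$ vectors, and $w^*$ is a unit vector. Each label $\operatorname{sign}\langle w^*,x_i\rangle$ is flipped independently with probability $\eta(\langle w^*,x_i\rangle)$, where $\eta$ is any function bounded by a constant $\eta_0<1/2$. The separable case $\eta=0$ is included.

Let $\theta(w)$ be the angle between $w$ and $w^*$, and write $\theta_t=\theta(w_t)$. The test error is a function $e(\theta)$ of this angle, with $e(\pi/2)=1/2$. As $w$ rotates away from $w^*$, the regions of disagreement are nested and have probability $\theta/\pi$. Hence all slopes of $e$ lie in $[(1-2\eta_0)/\pi,\,1/\pi]$.

We let $m\to\infty$ with $m\le N\le m^A$ for a fixed $A$, and put $\ell=\log m$. The positive constants $c$ and $C$ depend only on $A$ and $\eta_0$, and may change from line to line. *With high probability* (w.h.p.) means with probability $1-o(1)$.

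A nonzero seed is always assumed to satisfy $\theta_0\le2\pi/3$ and to be chosen before the directions. It is *independent* if it does not depend on the training set, in which case we treat it as fixed.

### B. Breaking Ties

The *breakpoints* $-\langle z_i,w\rangle/\langle z_i,d\rangle$ cut the $\alpha$-axis into open intervals, called *pieces*, on which the error is constant. The minimizer in (1) is therefore never unique. Our positive result allows any choice that does not look at future directions. Our negative result covers the following rules.

*Definition 1:* An *oblivious* rule fixes, for each epoch, an ordering of the open intervals of $\mathbb R$ and a point in each interval, measurably and independently of the data and the directions. With $w_t$ scaled to unit length, it selects the point of the first optimal piece. The rule is *strict* if the intervals containing $0$ come first and their point is $0$.

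Taking the midpoint of the leftmost optimal piece is an oblivious rule. A strict rule moves only when the error decreases.

### C. The Threshold

Both theorems hold for a sufficiently large constant $C_0$.

*Theorem 1:* For an independent seed and any way of breaking ties, w.h.p., all $t\ge C_0m\ell$ satisfy
$$\theta_t\le\frac{m^{3/2}\ell^{C_0}}N,\qquad E(w_t)\le\min_wE(w)+m^{3/2}\ell^{C_0}.$$

*Theorem 2:* Let $k\ge\ell$, and take an independent seed with
$$m\ell^2\le N\theta_0\le m^{3/2}/k^{C_0}.$$
Let $T=e^k$ for a strict rule, and $T=m^2/k^{C_0}$ for any other oblivious rule. Then w.h.p.
$$\sin^2\theta_t>(1-1/k)\sin^2\theta_0\qquad\text{for all }t\le T.$$
If the rule is strict and $N\le m^{3/2}/k^{C_0}$, the seed may also depend on the training set, provided that $N\theta_0\ge m\ell^2$ and no example lies on its hyperplane.

The last clause allows seeds such as Fisher's discriminant. The other seed used in [2] is the zero vector.

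*Corollary 1:* Let $w_0=0$ and $N=\lceil m^\gamma\rceil$.

1) If $\gamma>3/2$, then w.h.p. the training and test error rates are within $m^{3/2-\gamma}\ell^C$ of optimal after $O(m\log m)$ epochs.
2) If $1<\gamma<3/2$, then w.h.p. both rates remain at least $1/2-o(1)$. This lasts for $\exp(m^{c(3/2-\gamma)})$ epochs under a strict rule, and for $m^2/\ell^{C}$ epochs under every oblivious rule.

*Proof:* The first epoch produces a positive multiple of $d_0$ or of $-d_0$. Both are independent seeds at angle $\pi/2+o(1)$ w.h.p., so we can apply the theorems to both. In Theorem 2, take $k=m^{(3/2-\gamma)/(2C_0)}$ or $k=\ell$. Since $N/m\to\infty$, training and test error rates agree uniformly up to $o(1)$. ■

The number of epochs in the first case is optimal up to the logarithm. Indeed, $w_t$ lies in a random $t$-dimensional subspace, and the projection of $w^*$ onto it has expected squared length $t/m$.

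### D. Properties of the Training Set

*Lemma 1:* The following hold w.h.p.

(P1) All $\|x_i\|^2$ lie in $[m/2,2m]$. Any set of at most $m_0=cm/\ell$ of the $z_i$ has a Gram matrix with eigenvalues in $[1/2,3/2]$.

(P2) For every unit $w$ and $b>0$, at most $C(Nb\sqrt m+m\ell)$ examples have $|\langle z_i,w\rangle|\le b$. If $b\le m^{-1/2}$, at least $cNb\sqrt m-Cm\ell$ have $|\langle z_i,w\rangle|\in[b/2,b]$.

(P3) For every $w\ne0$, with $\theta=\theta(w)$,
$$\big|E(w)-E(w^*)-N(e(\theta)-e(0))\big|\le C\big(\sqrt{N\theta m\ell}+m\ell\big).$$

*Proof:* (P1) follows from concentration of the norms and the restricted isometry property of Gaussian matrices [17]. The signs $y_i$ do not affect the eigenvalues.

By the relative Vapnik–Chervonenkis inequalities [18], w.h.p. every set of probability $p$ in a class of VC dimension $O(m)$ contains $Np\pm C(\sqrt{Npm\ell}+m\ell)$ examples. For (P2), note that the density of $|\langle z,w\rangle|$ is at most $C\sqrt m$ everywhere and at least $c\sqrt m$ on $[0,m^{-1/2}]$. For (P3), use the set where only $w$ errs and the set where only $w^*$ errs. ■

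In particular,
$$cN\theta(w)-Cm\ell\le E(w)-E(w^*)\le C\big(N\theta(w)+m\ell\big).\tag{2}$$

## IV. Convergence above the Threshold

### A. Smoothing the Sampling Error

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $s>0$, define
$$R(v,s)=\sum_{i=1}^N\Phi\Big(-\frac{\langle z_i,v\rangle}{\sqrt s}\Big)-N\,\mathbb E_z\,\Phi\Big(-\frac{\langle z,v\rangle}{\sqrt s}\Big).$$
This is the sampling error $E-Ne(\theta)$ averaged over $\mathcal N(v,sI)$. It solves the heat equation $\partial_sR=\frac12\Delta_vR$, and it is invariant under $(v,s)\mapsto(\kappa v,\kappa^2s)$ for $\kappa>0$. Put
$$B(v,s)=N\sqrt{ms/(\|v\|^2+ms)}.$$

*Lemma 2:* W.h.p., whenever $\|v\|\le e^{\ell^3}\sqrt s$,
$$\|\nabla R\|^2+\|s\,\partial_s\nabla R\|^2\le\ell^C(B+m)/s.\tag{3}$$
If $v$ is also a multiple of the independent seed, then
$$|s\,\partial_sR|^2\le\ell^C(B+1).\tag{4}$$

*Proof:* Let $p=v/\sqrt s$. Up to the factor $-s^{-1/2}$, the two vectors in (3) are centered sums of the terms $g(\langle z_i,p\rangle)z_i$, with $g(h)=\varphi(h)$ and $g(h)=(h^2-1)\varphi(h)/2$. In both cases $|g|\le1$, and the density bound in Lemma 1 gives $\mathbb E|g(\langle z,p\rangle)|\le CB/N$.

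Fix a unit vector $u$. Then $\mathbb E\langle z,u\rangle^{2j}\le(2j/m)^j$, and $|\langle z,u\rangle|>C\sqrt{\ell/m}$ has probability at most $N^{-2}$. Splitting on this event and using Cauchy–Schwarz, we obtain
$$\mathbb E\big|g(\langle z,p\rangle)\langle z,u\rangle\big|^j\le j!\,\big(C\sqrt{\ell/m}\big)^j(B+1)/N\qquad(j\ge2).$$
By Bernstein's inequality, the $u$-component of the centered sum is at most $\ell^C\sqrt{B+m}$, except with probability $2e^{-m\ell^4}$.

Take a union bound over a $1/2$-net of $u$ and a $1/N$-net of $\{\|p\|\le e^{\ell^3}\}$, which give at most $e^{Cm\ell^3}$ pairs. The sums are $CN$-Lipschitz in $p$, so (3) follows. For (4), apply Bernstein's inequality to the scalar terms $g(\langle z_i,p\rangle)$ with $g(h)=h\varphi(h)/2$. Here $p$ ranges over a segment, so $e^{C\ell^3}$ net points suffice. ■

### B. The Effect of One Epoch

A step $\alpha d$ acts on $R$ almost like additional smoothing by $\alpha^2$, even when $\alpha$ is chosen after seeing $d$. To state this, set $R(v,\infty)=0$ and
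$$D_\delta(v,s)=R(v,s)-R(v,s+\delta).$$

*Lemma 3:* Fix a training set satisfying (3) and a vector $w$, and let $d\sim\mathcal N(0,I_m)$. Write $\Lambda^2=\|w\|^2+m(\alpha^2+s)$. With probability at least $1-m^{-2}$, simultaneously for all $\alpha$, all $s\ge e^{-\ell^3}\Lambda^2$, and all $\delta\in[0,\Lambda^2]\cup\{\infty\}$,
$$|D_\delta(w+\alpha d,s)-D_\delta(w,s+\alpha^2)|\le\ell^C\sqrt V+m^{-2},$$
where
$$V=\int_s^{s+\alpha^2}\min\Big(1,\frac\delta\sigma\Big)^2\Big(\frac{N\sqrt m}{\Lambda\sqrt\sigma}+\frac m\sigma\Big)d\sigma.$$

*Proof:* First fix $\alpha$, $s$ and $\delta$. Let $v_\tau$ be a Brownian motion started at $w$, and let $\sigma_\tau=s+\alpha^2-\tau$ for $0\le\tau\le\alpha^2$. The endpoint $v_{\alpha^2}$ has the law of $w+\alpha d$. By the heat equation, $D_\delta(v_\tau,\sigma_\tau)$ is a martingale.

The process $\|v_\tau\|^2+m\sigma_\tau$ is also a martingale, and it starts at $\Lambda^2$. Until it leaves $[\Lambda^2/2,3\Lambda^2/2]$, its quadratic variation is at most $6\Lambda^2\alpha^2\le6\Lambda^4/m$. It therefore leaves with probability at most $2e^{-cm}$.

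The right side of (3) decreases in $s$. Using the first term of (3) for $\sigma\le\delta$ and the second for $\sigma>\delta$, we get
$$\|\nabla D_\delta(v,\sigma)\|^2\le\ell^C\min(1,\delta/\sigma)^2\,\frac{B(v,\sigma)+m}\sigma.$$
Up to the exit time, the first martingale thus has quadratic variation at most $\ell^CV$. By the exponential martingale inequality, its total increment is at most $\ell^C\sqrt V$, except with probability $e^{-\ell^4}$.

For uniformity, rescale so that $\Lambda=1$. The four parameters $\|w\|,\alpha,s,\delta$ then range over a bounded set with $s\ge e^{-\ell^3}$, where $\delta=\infty$ is treated separately. When $\|d\|\le m$, both the left side and $V$ are $e^{C\ell^3}$-Lipschitz in these parameters. A union bound over a net of $e^{C\ell^3}$ points finishes the proof. ■

To return from the smoothed error to the true one, we need few examples to lie extremely close to the current hyperplane. Let $T=\lceil C_1m\ell\rceil$ for a large constant $C_1$, and let $q=\lceil\ell^2\rceil$.

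*Lemma 4:* W.h.p., the following holds for every $j\le T$. Let
$$v=\kappa\frac{w_j}{\|w_j\|}+\sum_{i=j}^{j+q}\kappa_id_i,$$
with all coefficients in $[-2,2]$. Suppose that $\sum\kappa_i^2\ge N^{-2}$, or that $j=0$ and $\|v\|\ge1/2$. Then fewer than $2(q+2)$ examples have $|\langle z_i,v\rangle|\le N^{-7}$.

*Proof:* Fix the coefficients and a set of $p=2(q+2)$ examples. In the first case, condition on $w_j$ and on data satisfying (P1). The $p$ inner products are Gaussian with covariance at least $N^{-2}I/2$. In the second case, condition on the directions. The inner products are then independent, with densities at most $C\sqrt m$.

In either case, all $p$ are at most $2N^{-7}$ in absolute value with probability at most $(CN^{-6})^p$. There are at most $N^p$ sets of examples. W.h.p. all $\|d_i\|^2\le2m$, so an $N^{-9}$-net of the admissible coefficients suffices. It has at most $(CN^9)^{q+2}$ points. The union bound gives $(C/N)^{q+2}$ for each $j$. ■

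### C. Proof of Theorem 1

Let $\bar\theta=m^{3/2}\ell^{C_2}/N$ for a large constant $C_2$. We may assume $\bar\theta\le\pi$. The training error never increases, so by (2) it suffices to find one $t\le T$ with $\theta_t<\bar\theta$.

*a) Typical directions.* Write $w^*=\cos\theta_t\,\hat w_t+\sin\theta_t\,u_t$, where $\hat w_t=w_t/\|w_t\|$ and $u_t\perp w_t$ is a unit vector. Call epoch $t$ *lucky* if $\langle d_t,u_t\rangle\ge C_3$, for a constant fixed in part d). Epochs are lucky independently, each with constant probability.

W.h.p., Lemmas 1–4 hold, with Lemma 3 applied at each epoch, and so do the following.

- Every $q$ consecutive epochs before $T$ include a lucky one, and at least $cT$ epochs are lucky.
- For all $t\le T$, $\|d_t\|^2\in[m/2,2m]$ and $|\langle d_t,\hat w_t\rangle|,|\langle d_t,u_t\rangle|\le C\sqrt\ell$.
- The matrix $(d_0,\dots,d_T)$ has operator norm at most $3\sqrt T$.

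The rest of the proof is deterministic. Suppose that $\theta_t\ge\bar\theta$ for all $t\le T$. By (P3) and (2), we have $\theta_t\le3\pi/4$, and $\theta_j\ge c\theta_t$ for $j\le t$.

Call epoch $j$ *long* if $|\alpha_j|\ge\theta_j\|w_j\|/(m\ell)$. We prove by induction that every lucky epoch is long. Assume this for the epochs before $t$, and rescale the whole trajectory so that $\|w_t\|=1$. Put
$$b=\frac{\theta_t}m,\qquad s_0=N^{-16},\qquad S_j=s_0+\sum_{j\le i<t}\alpha_i^2,\qquad\Lambda_j^2=\|w_j\|^2+mS_j.$$

*b) The past steps.* Since $d_j$ is nearly orthogonal to $w_j$,
$$\|w_{j+1}\|^2\ge(1-C\ell/m)\max\big(\|w_j\|^2,\ \alpha_j^2\|d_j\|^2\big).\tag{5}$$
Hence $\Lambda_j\le e^{C\ell^2}$. The operator norm bound gives
$$1\le\|w_j\|+3\sqrt{T(S_j-s_0)},\tag{6}$$
so $\Lambda_j\ge c/\sqrt\ell$. Moreover,
$$t-j\le\ell^C(1+S_{j+1}/b^2)\qquad(j<t).\tag{7}$$
To see this, suppose first that $\|w_i\|\ge1/2$ for all $j<i<t$. Then at least $\lfloor(t-j-1)/q\rfloor$ of these epochs have $|\alpha_i|\ge cb/\ell$, which gives (7). Otherwise (6) gives $S_{j+1}\ge1/(36T)$, and then $S_{j+1}/b^2\ge cT/\ell^2$.

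*c) The sampling error at epoch $t$.* Let $|\alpha|\le b$ and $\delta=\alpha^2$. Apply Lemma 3 to each past epoch $j$, with step $\alpha_j$ and $s=S_{j+1}$. Its hypotheses hold by the bounds on $\Lambda_j$. Writing $V_j$ for the corresponding integral and telescoping, we obtain
$$|D_\delta(w_t,s_0)|\le|D_\delta(w_0,S_0)|+\ell^C\sum_{j<t}\sqrt{V_j}+1.$$
Integrating (4) over $[S_0,S_0+\delta]$ bounds the first term by $\ell^C(Nb\sqrt m+1)^{1/2}$. The integrals $V_j$ run over the nonoverlapping intervals $[S_{j+1},S_j]$. By Cauchy–Schwarz and (7),
$$\begin{aligned}
\Big(\sum_{j<t}\sqrt{V_j}\Big)^2&\le\sum_{j<t}\frac1{t-j}\;\sum_{j<t}(t-j)V_j\\
&\le\ell^C\int_{s_0}^\infty\min\Big(1,\frac{b^2}\sigma\Big)\Big(\frac{N\sqrt m}{\sqrt\sigma}+\frac m\sigma\Big)d\sigma\\
&\le\ell^C(Nb\sqrt m+m).
\end{aligned}$$
This controls $R(w_t,s_0)-R(w_t,s_0+\alpha^2)$. Lemma 3 at epoch $t$, with $\delta=\infty$, controls $R(w_t+\alpha d_t,s_0)-R(w_t,s_0+\alpha^2)$. Together they give
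$$|R(w_t+\alpha d_t,s_0)-R(w_t,s_0)|\le\ell^C(Nb\sqrt m+m)^{1/2}.$$
Since $Nb\ge\sqrt m\,\ell^{C_2}$, the right side is $o(Nb)$ when $C_2$ is large.

Next, Lemma 4 applies to $v=w_t+\alpha d_t$ with $j=\max(0,t-q)$. The coefficients lie in $[-2,2]$ by (5), and $\|v\|\ge1/2$. If $t\ge q$, some epoch $i\in[j,t)$ is long. If $\|w_i\|\ge1/2$, then $|\alpha_i|\ge1/N$. Otherwise (6) supplies the required lower bound on the coefficients.

Smoothing by $s_0$ therefore changes $E(v)$ by at most $2(q+2)+1$. By the density bound, it changes $Ne(\theta(v))$ by at most $1$. We conclude that, uniformly in $|\alpha|\le b$,
$$E(w_t)-E(v)=N\big[e(\theta_t)-e(\theta(v))\big]+o(Nb).\tag{8}$$

*d) Progress.* For a unit vector $w$, let $d^\perp$ be the part of $d$ orthogonal to $w$. Then
$$w+\alpha d=(1+\alpha\langle d,w\rangle)(w+\tilde\alpha d^\perp),\qquad\tilde\alpha=\frac\alpha{1+\alpha\langle d,w\rangle}.\tag{9}$$
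For $|\alpha|\le b$, this yields
$$\cos\theta(v)-\cos\theta_t=\tilde\alpha\sin\theta_t\,\langle d_t,u_t\rangle+O(m\alpha^2).$$
Since $m\alpha^2\le\theta_t|\alpha|$ and $\sin\theta_t\ge c\theta_t$, it follows that
$$\theta_t-\theta(v)=(1+o(1))\,\alpha\langle d_t,u_t\rangle+O(|\alpha|).$$

Choose $C_3$ so that, in a lucky epoch, $\alpha=b$ reduces the angle by at least $b$. By (8), this step reduces $E$ by at least $cNb$, whereas every step with $|\alpha|\le b/\ell$ reduces it by at most $o(Nb)$. The minimizing step is therefore long, which completes the induction.

By (2), each lucky epoch multiplies $E(w_t)-E(w^*)$ by at most $1-c/m$. This difference starts at no more than $N$, never increases, and is at least $1$ while $\theta_t\ge\bar\theta$. For large $C_1$, the $cT$ lucky epochs give a contradiction. ■

## V. Stagnation below the Threshold

We now assume the hypotheses of Theorem 2, with $T$ as defined there. They force $k^{C_0}\le\sqrt m$, so every fixed power of $k$ below is $o(m)$ when $C_0$ is large. A quantity is *negligible* if it is $O(e^{-ck^2})$. It remains so after multiplication by $T$ and by fixed powers of $m$.

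We use two step sizes,
$$a=k^3\theta_0/m,\qquad r=C_4\ell\sqrt m/N,$$
where $C_4$ is a large constant. The hypotheses give $a<r/4$ and $r\sqrt m=o(\theta_0)$.

### A. The Cost of Drift

Fix a training set satisfying Lemma 1, an oblivious rule, and a unit vector $w$ whose margins $h_i=\langle z_i,w\rangle$ are nonzero. For a Gaussian direction $d$, write $\xi_i=\langle z_i,d\rangle$. Let $\Gamma=\Gamma(d)\ge0$ be the decrease of the training error in this epoch.

Call example $i$ *reachable* if $|h_i|\le kr$. By (P2), at most $Cmk\ell$ examples are reachable. Splitting them into groups of at most $m_0$ shows that their Gram matrix has norm at most $p=Ck^3$.

We use the following inequality of Chen, Dafnis and Paouris [19]. If standard normal variables $\xi_i$ are jointly Gaussian with covariance at most $pI$, then
$$\mathbb E\prod_if_i(\xi_i)\le\prod_i\big(\mathbb Ef_i(\xi_i)^p\big)^{1/p}$$
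for all nonnegative measurable $f_i$.

Let $Z$ count the reachable examples whose $\xi_i$ falls in a prescribed set, which may depend on $i$. The inequality gives $\mathbb Ee^{\pm Z/p}\le\exp\big((e^{\pm1}-1)\mathbb EZ/p\big)$. By Markov's inequality, except with negligible probability,
$$\tfrac12\mathbb EZ-k^6\le Z\le2\,\mathbb EZ+k^6.\tag{10}$$

For $b\le r$, consider only the pieces that lie inside $[-b,b]$ and have error at most $E(w)$. Let $\beta(b)$ be the step that the rule selects among the best of these. Set $\beta(b)=0$ if there is no such piece, or if the selected step exceeds $a$ in absolute value. Thus $\beta(b)$ is determined by the breakpoints in $[-b,b]$ and the examples that produce them. Write $\beta=\beta(r)$.

The next lemma is the core of the lower bound. A step that involves $n$ examples can sense only a fraction of about $\sqrt{n/m}$ of the direction to the target. Yet if such a step is ever acceptable, then comparably often it lowers the error by about $\sqrt n$. The ratio of these quantities does not depend on $n$.

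*Lemma 5:*

1) Except with negligible probability, if the step $\alpha$ taken by RCD satisfies $|\alpha|\le a$, then $\alpha=\beta$.
2) Let $\mu\le1$. Suppose that $\|u\|\le\mu\sqrt m$ and that $|\langle z_i,u\rangle|\le\mu$ for all reachable $i$. Then, up to a negligible term,
$$\big|\mathbb E[\beta\langle d,u\rangle]\big|\le k^C\mu\,\big(a\,\mathbb E\Gamma+\mathbb E|\beta|\big).$$

*Proof:* By (P2), at least $m$ examples have $|h_i|\in[r/2,r]$. Each produces a breakpoint in $[r/4,r]$ with probability at least $c$. By (10), except with negligible probability there is such a breakpoint, and likewise one in $[-r,-r/4]$. Every piece meeting $[-a,a]$ then lies inside $[-r,r]$, which proves 1).

For 2), we omit negligible terms and exceptional events of negligible probability. Let $\varepsilon=k^{-6}$. Define scales $b_j=r(1+\varepsilon)^{j-J}$ for $0\le j\le J$, where $J\le k^C$ is chosen so that $b_0\le e^{-k^2}$. Let
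$$I_j=\{i:|h_i|\le kb_j\},\qquad n_j=\sum_{i\in I_j}e^{-h_i^2/(2b_j^2)}.$$
The $n_j$ are nondecreasing and at most $Cmk^2$.

Split the direction as $d=\sqrt{1-\varepsilon^2}\,d'+\varepsilon d''$, with $d'$ and $d''$ independent standard Gaussian vectors. Let $\xi_i'=\langle z_i,d'\rangle$. Gaussian tail bounds give
$$|\xi_i|\le k/2,\qquad|\xi_i-\xi_i'|\le\varepsilon k\qquad\text{for all }i.\tag{11}$$

*a) Few examples give little drift.* Let $f$ be a function of the breakpoints in $[-b_j,b_j]$ and their examples, with $|f|\le1$. We claim that
$$\big|\mathbb E[f\langle d,u\rangle]\big|\le k^C\mu\sqrt{1+n_j}\;\mathbb E|f|.\tag{12}$$

By (11), all these breakpoints come from
$$S=\{i\in I_j:|\xi_i'|\ge|h_i|/b_j-\varepsilon k\},$$
a set that depends only on $d'$. Since $\varepsilon k^2\le1$, we have $\mathbb E|S|\le Cn_j$. Hence $|S|\le Cn_j+k^6$ by (10).

Let $f_S$ be $f$ computed from the examples of $S$ alone, so that $f_S=f$ on (11). Let $P_S$ be the projection onto $\operatorname{span}\{z_i:i\in S\}$. Given $d'$, the variable $f_S$ depends only on $P_Sd''$. Since $\mathbb E[d''\mid d]=\varepsilon d$,
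$$\mathbb E[f\langle d,u\rangle]=\varepsilon^{-1}\mathbb E[f\langle d'',u\rangle]=\varepsilon^{-1}\mathbb E[f_S\langle d'',P_Su\rangle].$$
If $|S|\le m_0$, then (P1) gives $\|P_Su\|\le\mu\sqrt{2|S|}$. Otherwise $\|P_Su\|\le\mu\sqrt m\le C\mu\sqrt{\ell|S|}$. Finally $|\langle d'',P_Su\rangle|\le k\|P_Su\|$, which proves (12).

*b) Many examples give a large decrease.* For $j\ge1$, let $A_j$ be the event that $E(w+\alpha d)\le E(w)$ for some $\alpha\in[b_{j-1},b_j]$. We claim that
$$\sqrt{n_j}\,\Pr[A_j]\le k^C\,\mathbb E\Gamma\qquad\text{if }n_j\ge k^{30}.\tag{13}$$

At such an $\alpha$, example $i$ is misclassified exactly when $\xi_i+h_i/\alpha\le0$. This time let
$$S=\{i\in I_j:|\xi_i'+h_i/b_j|\le3\varepsilon k\}.$$
By (11), every example outside $S$ has $|\xi_i+h_i/\alpha|>\varepsilon k$ for all $\alpha\in[b_{j-1},b_j]$. By (10),
$$|S|\le C\varepsilon kn_j+k^6\le\min(n_j,m_0).$$

Put $\tau=\varepsilon/(k^2\sqrt{n_j})$. By (P1), there is a vector $v$, depending only on $d'$, such that
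$$\langle z_i,v\rangle=\tau\quad(i\in S),\qquad\|v\|\le\tau\sqrt{2|S|}\le2\varepsilon/k^2.$$
Take $v=0$ if the bound on $|S|$ fails.

Now replace $d$ by $d+v$. At any $\alpha\in[b_{j-1},b_j]$, no example outside $S$ changes status, and no example in $S$ becomes wrong. Every example with $\xi_i+h_i/\alpha\in(-\tau,0]$ belongs to $S$ and is corrected.

For fixed $\alpha$, the expected number of $i\in I_j$ with $\xi_i+h_i/\alpha\in(-3\tau/4,-\tau/4)$ is at least $c\tau n_j\ge ck^7$. Apply (10) on a polynomial-size grid of $\alpha$ that approximates all these $h_i/\alpha$ within $\tau/4$. It follows that at least $c\tau n_j$ examples are corrected at every $\alpha\in[b_{j-1},b_j]$. On $A_j$, therefore,
$$\Gamma(d+v)\ge g:=c\sqrt{n_j}/k^8.$$

Given $d'$, the replacement shifts $d''$ by $v/\varepsilon$. Thus
$$\Pr[\Gamma(d)\ge g]=\mathbb E\Big[\mathbf 1\{\Gamma(d+v)\ge g\}\,e^{-\langle d'',v\rangle/\varepsilon-\|v\|^2/(2\varepsilon^2)}\Big].$$
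Since $|\langle d'',v\rangle|\le k\|v\|$, the exponential is at least $1/2$. Hence $\Pr[\Gamma\ge g]\ge\Pr[A_j]/2$, which proves (13).

*c) Summing over scales.* Let $j_0$ be the last index with $n_j<k^{30}$, or $0$ if there is none. For $j>j_0$, put $f_j=\beta(b_j)-\beta(b_{j-1})$. It vanishes unless $A_j$ holds for $d$ or for $-d$, so $\mathbb E|f_j|\le4a\Pr[A_j]$. By (12) and (13),
$$\mathbb E|f_j|\le k^Ca\,\mathbb E\Gamma,\qquad\big|\mathbb E[f_j\langle d,u\rangle]\big|\le k^C\mu a\,\mathbb E\Gamma.$$
The remaining term $\beta(b_{j_0})$ is negligible if $j_0=0$. Otherwise, (12) bounds its contribution by
$$k^C\mu\,\mathbb E|\beta(b_{j_0})|\le k^C\mu\Big(\mathbb E|\beta|+\sum_{j>j_0}\mathbb E|f_j|\Big).$$
Adding these at most $k^C$ terms proves 2). ■

### B. Distant Examples

To apply Lemma 5 toward the target, we need the reachable examples to lie near the target hyperplane. Let $\nu=k^3\theta_0$ for an independent seed, and $\nu=k^3$ otherwise. From now on the iterates are normalized.

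*Lemma 6:* W.h.p., for all $t\le T$, every example reachable from $w_t$ has $|\langle x_i,w^*\rangle|\le\nu$.

*Proof:* If $\nu\ge k$, then w.h.p. every example satisfies the bound. Otherwise the seed is independent and $\theta_0<k^{-2}$. Call an example *distant* if it violates the bound. By (2), all vectors with error at most $E(w_0)$ lie in a cone $K=\{v:\theta(v)\le C\theta_0\}$.

Consider a second run with the same seed, rule and directions. It ignores the distant examples and considers only pieces along which the line stays in $K$. It stays put if there is no such piece.

The labels depend on $x_i$ only through $\langle x_i,w^*\rangle$. Condition on these numbers, the labels, the other inputs, the rule and the directions. The second run is then determined, while the components of the distant inputs orthogonal to $w^*$ are still standard Gaussian. W.h.p., their projections onto the plane spanned by its iterate and $d_t$ have length at most $k$, for all $t\le T$.

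For a unit vector $v\in K$ in such a plane, a distant example therefore satisfies
$$\operatorname{sign}(\langle x_i,w^*\rangle)\,\langle x_i,v\rangle\ge\nu\cos\theta(v)-k\sin\theta(v)\ge\nu/4.$$
Here we take the projection in the preceding paragraph onto the image of the plane in $(w^*)^\perp$, which also has dimension at most two.

So the distant examples contribute a constant error and no breakpoints to the part of the line inside $K$. The optimal pieces of the true run lie in $K$, so by induction the two runs coincide. Finally, a distant example has $|\langle z_i,w_t\rangle|\ge\nu/(6\sqrt m)>kr$, so it is not reachable. ■

### C. Proof of Theorem 2

Condition on the seed, the rule, and a training set satisfying Lemma 1. Define
$$X_t=\sin^2\theta_t,\qquad\lambda=k^3/X_0,\qquad\Psi_t=\min\Big\{1,\ e^{\lambda[(1-1/k)X_0-X_t]}\Big\}.$$
Then $\Psi_0=e^{-k^2}$, and we must show that $\Psi_t$ is unlikely to reach $1$. Stop the process when it does, or when the conclusion of Lemma 6 first fails.

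Consider an epoch before stopping, with iterate $w=w_t$, direction $d$ and step $\alpha$. Put
$$\rho=\cos\theta_t,\qquad u=w^*-\rho w,\qquad\xi=\langle d,u\rangle,\qquad Q=\|d^\perp\|^2.$$
Except with negligible probability, we have $Q\in[m/2,2m]$, $|\langle d,w\rangle|\le k$ and $|\xi|\le k\sqrt{X_t}$, and part 1) of Lemma 5 holds.

*a) Near the starting level.* Suppose that $X_t>(1-\frac1{2k})X_0$. The squared distance from $w^*$ to $\operatorname{span}(w,d)$ is $X_t-\xi^2/Q$. Hence $X_{t+1}\ge(1-2k^2/m)X_t$, and $\Psi_{t+1}\le e^{-k^2/3}$ is negligible.

*b) Closer to the target.* Otherwise $\rho^2\ge1/(2k)$ and $|\xi|\le k\theta_0=am/k^2$. By (9), with the limiting value if $\tilde\alpha=\infty$,
$$X_t-X_{t+1}=\frac{2\rho\tilde\alpha\xi-\tilde\alpha^2(\rho^2Q-\xi^2)}{1+\tilde\alpha^2Q},\qquad\rho^2Q-\xi^2\ge\frac m{5k}.$$
We claim that
$$X_t-X_{t+1}\le Y:=2\rho\beta\xi-\beta^2m/k^2.\tag{14}$$

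If $|\alpha|>a$, then $|\tilde\alpha|\ge a/2$. Since $a^2m\le1$, the left side of (14) is at most $-ca^2m/k$, while $Y\ge-3a^2m/k^2$.

If $|\alpha|\le a$, then $\beta=\alpha$, and $\tilde\alpha/(1+\tilde\alpha^2Q)$ differs from $\alpha$ by at most $Ck^3\alpha^2$. The left side is then at most $2\rho\alpha\xi+Ck^4\alpha^2-c\alpha^2m/k$. This proves (14) in both cases.

We have $|Y|\le3k\theta_0|\beta|$ and $X_0\ge c\theta_0^2$. Thus $\lambda|Y|\le1$ and $(\lambda Y)^2\le C\lambda k^5\beta^2$, so
$$e^{\lambda Y}-1\le\lambda\Big(2\rho\beta\xi-\frac{m\beta^2}{2k^2}\Big).$$

Every reachable example satisfies
$$|\langle z_i,u\rangle|\le|\langle z_i,w^*\rangle|+kr\le\mu:=3\nu/\sqrt m,$$
and $\|u\|\le\theta_0\le\mu\sqrt m$. By Lemma 5, conditionally on the past and up to a negligible term,
$$\mathbb E[\Psi_{t+1}-\Psi_t]\le\Psi_t\,\lambda\,\mathbb E\Big[k^C\mu a\Gamma+k^C\mu|\beta|-\frac{m\beta^2}{2k^2}\Big].\tag{15}$$

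*c) Summing over epochs.* By (2), the decreases $\Gamma$ over the entire run add up to at most $E(w_0)-\min E\le CN\theta_0$. The first term of (15) therefore contributes at most
$$\lambda k^C\mu a\cdot CN\theta_0\le k^CN\nu/m^{3/2}$$
in total.

Under a strict rule, $\Gamma=0$ implies $\alpha=0$, and hence $\beta=0$ by part 1) of Lemma 5. So $|\beta|\le a\Gamma$ except with negligible probability, and the second term obeys the same bound.

Under any other oblivious rule, maximizing over $\beta$ shows that the last two terms contribute at most $\lambda k^C\mu^2/m$ per epoch. In this case $\nu=k^3\theta_0$, so their total is at most $k^CT/m^2$.

For large $C_0$, each relevant total is at most $1/k$, and the negligible terms add up to $o(1)$. The stopped process thus has $\mathbb E\Psi=o(1)$, and it reaches $1$ with probability $o(1)$. Lemma 6 shows that the other way of stopping also has probability $o(1)$. ■

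## VI. Conclusion

We have determined how much data RCD needs to minimize the 0/1 loss on Gaussian inputs. In $O(m\log m)$ epochs, it comes within about $m^{3/2}$ mistakes of the global minimum. From an independent seed that is already well inside this distance, strictly improving RCD makes essentially no progress toward the target, even in superpolynomial time. For $N=m^\gamma$ with $1<\gamma<3/2$, zero-seeded RCD stays at chance level although the minimum is a nearly optimal classifier. Its convergence in the limit then takes stretched-exponential time under a strict rule.

Several questions remain. We have not optimized the logarithmic factors, and we have not treated bias terms, other input distributions, or data-dependent directions. The rate $m^{3/2}/N$ is tight in the sense of Theorem 2, but we have not shown that a zero-seeded run above the threshold can never overshoot it. Finally, our bound for sideways steps ends near $m^2$ epochs. Whether such steps let RCD succeed below the threshold in a larger polynomial time is open.

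## References

[1] D. S. Johnson and F. P. Preparata, "The densest hemisphere problem," *Theoretical Computer Science*, vol. 6, pp. 93–107, 1978.

[2] L. Li and H.-T. Lin, "Optimizing 0/1 loss for perceptrons by random coordinate descent," in *Proc. IJCNN*, 2007.

[3] C. F. Manski and T. S. Thompson, "Operational characteristics of maximum score estimation," *Journal of Econometrics*, vol. 32, pp. 85–108, 1986.

[4] S. K. Murthy, S. Kasif, and S. Salzberg, "A system for induction of oblique decision trees," *Journal of Artificial Intelligence Research*, vol. 2, pp. 1–32, 1994.

[5] Y. Xue, M. Xie, and U. Roshan, "Robust binary classification with the 01 loss," arXiv:2002.03444, 2020.

[6] X. He and M. A. Little, "An efficient, provably optimal algorithm for the 0-1 loss linear classification problem," arXiv:2306.12344, 2023.

[7] S. U. Stich, C. L. Müller, and B. Gärtner, "Optimization of convex functions with random pursuit," *SIAM Journal on Optimization*, vol. 23, pp. 1284–1309, 2013.

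[8] V. Kanade, L. G. Valiant, and J. W. Vaughan, "Evolution with drifting targets," in *Proc. COLT*, 2010.

[9] D. V. Arnold and H.-G. Beyer, "Local performance of the (1+1)-ES in a noisy environment," *IEEE Transactions on Evolutionary Computation*, vol. 6, pp. 30–41, 2002.

[10] Y. Zhang, P. Liang, and M. Charikar, "A hitting time analysis of stochastic gradient Langevin dynamics," in *Proc. COLT*, 2017.

[11] S. Yan and C. Zhang, "Revisiting perceptron: Efficient and label-optimal learning of halfspaces," in *Proc. NIPS*, 2017.

[12] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning halfspaces with Massart noise under structured distributions," in *Proc. COLT*, 2020.

[13] G. Ben Arous, R. Gheissari, and A. Jagannath, "Algorithmic thresholds for tensor PCA," *Annals of Probability*, vol. 48, pp. 2052–2087, 2020.

[14] Z. Chen, E. Mossel, and I. Zadik, "Almost-linear planted cliques elude the Metropolis process," in *Proc. SODA*, 2023.

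[15] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics, vol. 1206. Springer, 1986, pp. 167–241.

[16] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Annals of Probability*, vol. 47, pp. 2140–2171, 2019.

[17] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, vol. 28, pp. 253–263, 2008.

[18] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, pp. 323–375, 2005.

[19] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Advances in Mathematics*, vol. 280, pp. 643–689, 2015.
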